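# How Many Queries Close the Randomization Gap in Multiclass Adversarial Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K\ge3$ classes, a randomized classifier can be more robust than every deterministic one, by up to $1/2-1/K$ in accuracy. This randomization gap is defined against an attacker who gets a single attempt, and it vanishes if the attacker sees the seed. We study the intermediate case, where the seed is secret and the attacker makes $t$ adaptive black-box queries. We show that almost all of the largest possible gap can survive any prescribed number of queries, in a dimension that does not depend on that number. This holds for every $\ell_p$ norm with $p\in(1,\infty]$, against computationally unbounded attackers. We then bound the number of queries in terms of the size $n$ of the support. For attackers who query only admissible perturbations, this problem is equivalent, up to a polynomial change of size, to the Ruzsa–Szemerédi problem for induced matchings of linear size. In fixed dimension, such attackers may need $n^{\Omega(1/\log\log n)}$ queries when $p<\infty$, whereas polylogarithmically many suffice when $p=\infty$.

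## 1 INTRODUCTION

The benefit of randomization against adversarial examples has an exact combinatorial description. Building on Dai et al. (2023), Gnecco Heredia et al. (2025) identified the optimal deterministic and randomized accuracies on a finite distribution with the integral and fractional packing numbers of its conflict hypergraph. They called the difference the *randomization gap*, found the structures responsible for it, and showed that it can approach $1/2$. Zhang et al. (2026) proved that its maximum for $K$ classes is $1/2-1/K$.

In these works the attacker submits one input. A deployed classifier can usually be tried many times, and Lucas et al. (2023) observed that resubmitting the same input wears down a defense that draws fresh randomness. Indeed, $\lceil\log_2K\rceil$ submissions remove the whole gap (Proposition 2.1).

The defender can instead draw one seed and keep it secret. The deployed function is then deterministic, so its true adversarial risk is at least the deterministic optimum. Any remaining advantage comes from adversarial examples that exist but cannot be found. This leads to the following question:

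**How many queries does an attacker need to bring every secretly seeded classifier down to the accuracy of the best deterministic one?**

One might expect a bound in terms of the dimension and the number of classes, obtained for instance by searching a fine grid. We show that there is none.

**Contribution 1: The largest gap survives any query budget in a fixed dimension.** For $K\ge3$ and $\delta>0$, there is a dimension $d=O(K^2/\delta^4)$ in which, for every $t$, some distribution retains a gap of $1/2-1/K-\delta$ against $t$ adaptive queries (Section 4). With three classes, every deterministic classifier has robust accuracy barely above $1/3$, yet no $t$-query attacker can push a suitably seeded one much below $1/2$. The main tool is a construction that moves a conflict graph into bounded dimension while nearly preserving its packing number.

**Contribution 2: Equivalence with the Ruzsa–Szemerédi problem.** Consider attackers who query only inside the perturbation ball. If a constant gap survives $t$ queries on $n$ points, then some graph on $2n$ vertices splits into $\Omega(t)$ induced matchings of linear size. Conversely, any graph that splits into $t$ such matchings yields a three-class distribution of polynomial size whose gap survives $\Omega(t)$ queries (Section 5). It follows that $o(n)$ queries always suffice. We improve this to $O(n^{2/3})$ for attackers who may query anywhere, and to $(2\log_2n+2)^d$ for the $\ell_\infty$ norm.

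## 2 PRELIMINARIES

**Notations.** Fix $p\in(1,\infty]$ and $\epsilon>0$. A distribution $\mu$ on $\mathbb R^d\times[K]$ is a finite list of atoms $(x_i,y_i)_{i\in[n]}$ with weights $\omega_i\ge0$ summing to one. We allow repeated atoms and zero weights, which affect no risk. We write $\omega(S)=\sum_{i\in S}\omega_i$, and $B_i$ for the closed $\ell_p$ ball of radius $\epsilon$ around $x_i$.

**Conflict graph and randomization gap.** The conflict graph $G$ joins $i$ and $j$ when $y_i\ne y_j$ and $\|x_i-x_j\|_p\le2\epsilon$. The *midpoint* $(x_i+x_j)/2$ of an edge lies in $B_i\cap B_j$. We write $\mathcal N(i)$ for the set of neighbors of $i$, and $\mathrm{IP}(G,\omega)$ for the largest weight of an independent set. We use two results of Gnecco Heredia et al. (2025).

- **(F1)** The optimal adversarial accuracy of deterministic classifiers is $\mathrm{IP}(G,\omega)$.
- **(F2)** Every finite graph is the intersection graph of $\ell_p$ balls of radius $\epsilon$ in some dimension.

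The randomization gap $\mathrm{rg}(\mu,\epsilon)$ is the optimal adversarial accuracy of randomized classifiers minus $\mathrm{IP}(G,\omega)$.

**Repeated queries: fresh randomness.** The following observation is proved in Appendix A. For $t=1$ it is the bound $\mathrm{rg}\le1/2-1/K$ of Zhang et al. (2026).

**Proposition 2.1.** *Suppose a randomized classifier uses independent randomness for each query. An attacker who submits one perturbation $t$ times, and needs a single error, can hold its accuracy to $\mathrm{IP}(G,\omega)+\max\{0,2^{-t}-1/K\}$.*

**Repeated queries: secret seed.** A *seeded classifier* is a random function $F:\mathbb R^d\to[K]$, drawn once, such that each $F(z)$ is a random variable. An attacker at atom $i$ knows $i$, $\mu$ and the law of $F$. It chooses $z_1,\dots,z_t\in\mathbb R^d$ adaptively and sees each label $F(z_s)$. It *wins* if $z_s\in B_i$ and $F(z_s)\ne y_i$ for some $s$; otherwise atom $i$ *survives*. By averaging, we may assume that attackers are deterministic.

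**Definition 2.1.** The *$t$-query randomization gap* is
$$
\mathrm{rg}_t(\mu,\epsilon)=\sup_F\ \sum_{i\in[n]}\omega_i\inf_{\text{attackers}}\Pr[i\text{ survives}]\;-\;\mathrm{IP}(G,\omega).
$$
An attacker is *local* if all its queries lie in $B_i$. Restricting the infimum to local attackers defines $\mathrm{rg}^{\rm loc}_t(\mu,\epsilon)$.

A local attacker may as well fix its queries in advance, since it sees only the label $y_i$ until it wins. Moreover, every randomized classifier can be sampled at all inputs from a single uniform seed. Hence, for $K\ge2$,
$$
0\le\mathrm{rg}_t\le\mathrm{rg}^{\rm loc}_t\le\mathrm{rg}_1=\mathrm{rg}\le\frac12-\frac1K.\tag{1}
$$
If every attacker queries the midpoints of all its edges, the survivors form an independent set. Both gaps therefore vanish for $t\ge n-1$.

## 3 DESCRIBING SEEDED CLASSIFIERS BY RANDOM SETS OF VERTICES

Deterministic classifiers correspond to independent sets. Seeded classifiers correspond to random sets that are unlikely to contain any *given* edge. The two directions below are proved in Appendix A.

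**Lemma 3.1.** *Let $F$ be a seeded classifier and $t\ge1$. One can choose $t$ points in each ball $B_i$ so that the random set*
$$S=\{i:F\text{ equals }y_i\text{ at all the points chosen for }i\}$$
*satisfies $\Pr[i,j\in S]\le2/t$ for every edge $\{i,j\}$.*

For the converse, we must limit how many edges one query can test.

**Definition 3.1.** A distribution is *$R$-thin* if the following holds for every $z\in\mathbb R^d$. The atoms $i$ with $z\in B_i$ carry at most two labels, and if they carry two, then one of these labels is carried by at most $R$ of them.

**Lemma 3.2.** *Let $\mu$ be $R$-thin and let $S$ be a random set of atoms. There are a seeded classifier $F$ and deterministic sets $J(z)$ of at most $R$ atoms such that:*

- *a) $F(z)$ is determined by $z$ and $S\cap J(z)$;*
- *b) if $i\in S$, $z\in B_i$ and $F(z)\neq y_i$, then $S\cap J(z)$ contains a neighbor of $i$.*

## 4 THE LARGEST GAP CAN SURVIVE ANY NUMBER OF QUERIES IN A FIXED DIMENSION

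**Theorem 4.1.** *Let $K\ge3$, $\delta\in(0,1/2)$ and $d=9K^2\lceil96/\delta^2\rceil^2$. For every $p\in(1,\infty]$, $\epsilon>0$ and $t\ge1$, there is a distribution $\mu$ on $\mathbb R^d\times[K]$ with*
$$
\mathrm{rg}_t(\mu,\epsilon)\ge\frac12-\frac1K-\delta.
$$
*If $p<\infty$ and $t\ge16$, then $t^{Ct}$ atoms suffice, and $t^{C\log\log t}$ atoms suffice for the same bound on $\mathrm{rg}^{\rm loc}_t$. Here $C$ depends only on $K$ and $\delta$.*

By (1), the constant $1/2-1/K$ is optimal. The proof has three steps, whose details are in Appendix B.

### 4.1 A graph of nearly antipodal vectors

We start from a discretized Borsuk graph. Let $\beta\in(0,1/8]$ and $\eta\in(0,1/6]$, and put
$$m=\lceil18\eta^{-2}\ln(3/\beta)\rceil,\qquad M=\lceil\sqrt m/\eta\rceil\le m.$$
Draw a uniform unit vector in $\mathbb R^m$ and round each coordinate to the nearest multiple of $1/M$. Let $\nu$ be the resulting law and $V$ its support. Rounding moves a vector by at most $\eta$ in Euclidean norm, and $|V|\le(2M+1)^m$. Call $v,v'\in V$ *opposed* if $\|v+v'\|_2\le3\eta$.

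Let $H$ be the graph on $V\times[K]$ that joins $(v,c)$ to $(v',c')$ when $c\ne c'$ and $v,v'$ are opposed. Give $(v,c)$ the weight $\nu(v)/K$.

**Lemma 4.1.** *The graph $H$ is triangle-free, and its independent sets have weight at most $1/K+\beta$.*

### 4.2 Moving the graph into bounded dimension

To resist more queries, we must decrease $\eta$ and hence increase $m$. The next lemma makes the ambient dimension independent of $m$.

**Lemma 4.2.** *Let $R=\lceil6/\beta^2\rceil$. There are a distribution on $\mathbb R^{9K^2R^2}\times[K]$ and a vector $v_i\in V$ for each of its atoms such that:*

- *a) conflicting atoms have opposed vectors;*
- *b) $\mathrm{IP}(G,\omega)\le1/K+2\beta$;*
- *c) the distribution is $R$-thin;*
- *d) if $p<\infty$, it has at most $R\,(Km)^{O(m)}$ atoms.*

**Proof technique.** We replace each vector by a large set of copies, and each opposed pair by a matching between copies. The matchings can be chosen so that adjacency is decided by at most 18 real coordinates per vertex. This operation may create large independent sets, because a matching constrains its two sides only weakly. We therefore split each class into $R$ blocks and put an independently scrambled copy of the construction between any two blocks of different classes. Each edge of $H$ then becomes an expander, while the dimension depends only on the number of blocks.

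### 4.3 A secret half-space

On the distribution of Lemma 4.2, take the seed $g\sim N(0,I_m)$ and the set $S=\{i:\langle g,v_i\rangle>0\}$. Let $F$ be the classifier given by Lemma 3.2.

**Lemma 4.3.** *Each atom survives with probability at least $1/2-2\beta$:*

- *a) against any $t$-query attacker, if $\eta^2=\beta^3/(9(Rt+1))$;*
- *b) against any local $t$-query attacker, if $\eta^2=\beta^2/(18\ln(Rt/\beta))$.*

*Proof of Theorem 4.1.* Take $\beta=\delta/4$ and $\eta$ as in Lemma 4.3. In both cases $\eta\le1/6$, and the gap is at least $(1/2-2\beta)-(1/K+2\beta)$. For fixed $\delta$, we have $m=O(t)$ in case a) and $m=O(\log t)$ in case b). Lemma 4.2 d) gives the sizes. ∎

## 5 LINK BETWEEN THE NUMBER OF QUERIES AND RUZSA–SZEMERÉDI GRAPHS

By Theorem 4.1, a bound on the number of queries must involve more than $d$ and $K$. We now consider the size of the support. Proofs are in Appendix C.

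### 5.1 Local attackers

A matching is *induced* if its vertices span no other edge. Let $\mathrm{RS}(N,c)$ be the largest $T$ such that the edges of some $N$-vertex graph can be partitioned into $T$ induced matchings, each with at least $cN$ edges. For fixed $c>0$, Ruzsa and Szemerédi (1978) proved that $\mathrm{RS}(N,c)=o(N)$. For small fixed $c$, Fischer et al. (2002) proved that $\mathrm{RS}(N,c)\ge N^{\Omega(1/\log\log N)}$.

**Theorem 5.1.** *There are absolute constants $\kappa,C>0$ such that the following hold for every $p\in(1,\infty]$ and $\epsilon>0$.*

- *a) If $\gamma>0$, $\mu$ has $n\ge8/\gamma$ atoms and $\mathrm{rg}_t^{\rm loc}(\mu,\epsilon)>\gamma$, then $t\le4\,\mathrm{RS}(2n,\gamma/32)$.*
- *b) For $N\ge2$ and $c>0$, there is a three-class distribution $\mu$, in some dimension and with at most $N^C$ atoms, such that $\mathrm{rg}_t^{\rm loc}(\mu,\epsilon)\ge\kappa c$ for all $1\le t\le\kappa c\,\mathrm{RS}(N,c)$.*

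Let $\tau(n,\gamma)$ be the least $t$ such that $\mathrm{rg}^{\rm loc}_t\le\gamma$ for every distribution with at most $n$ atoms, whatever $d$ and $K$. Theorems 4.1 and 5.1 give the following.

**Corollary 5.1.** *For $p<\infty$ and fixed $\gamma\in(0,1/2)$,*
$$n^{\Omega(1/\log\log n)}\le\tau(n,\gamma)\le o(n),$$
*and the lower bound holds with $d$ and $K$ depending only on $\gamma$. For every $p$, we have $\tau(n,\gamma)\ge n^{\Omega(1)}$ for some fixed $\gamma>0$ if and only if $\mathrm{RS}(N,c)\ge N^{\Omega(1)}$ for some fixed $c>0$.*

### 5.2 Attackers who may query anywhere

Queries near *other* atoms help the attacker decide which of its own edges are worth testing. This yields a polynomial saving.

**Proposition 5.1.** *If $\mu$ has $n$ atoms, $\gamma\in(0,1)$ and $t\ge52\,n^{2/3}/\gamma$, then $\mathrm{rg}_t(\mu,\epsilon)\le\gamma$.*

### 5.3 A faster attack for the $\ell_\infty$ norm

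**Proposition 5.2.** *Let $p=\infty$, and let $\mu$ have $n$ atoms in dimension $d$. Then $\mathrm{rg}^{\rm loc}_t(\mu,\epsilon)=0$ for all $t\ge(2\log_2n+2)^d$.*

In a large enough fixed dimension, the number of local queries needed is thus unbounded for every $p\in(1,\infty]$. It is polylogarithmic in $n$ for $p=\infty$, and at least $n^{\Omega(1/\log\log n)}$ otherwise. In particular, the last size bound of Theorem 4.1 cannot hold for $p=\infty$.

## 6 DISCUSSIONS & RELATED WORK

With fresh randomness, a few repetitions remove the randomization gap. With a secret seed, no budget depending only on $d$ and $K$ does so. Our examples are worst-case ones: their dimension is a large constant, and they require increasing numerical precision. The latter is unavoidable, since an attacker can exhaust any fixed finite input space.

**Closely related work.** The packing formulation appears in Feige et al. (2018), Dai et al. (2023) and Gnecco Heredia et al. (2025). Zhang et al. (2026) treat the two ends of our scale: one attempt against a hidden seed, and a fully visible seed. Lucas et al. (2023) introduced the repetition attack and proposed fixing the seed.

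Głuch and Urbanke (2021) prove query lower bounds for attacks on particular learned classifiers. These include a bound for nearest neighbors in the plane, and a bound linear in the dimension for a random spherical cap, which is close in spirit to Lemma 4.3 a). Their tasks are binary, and their benchmark is the white-box risk of the same classifier. Our benchmark is the best of *all* deterministic classifiers, which by (1) cannot be beaten with two classes.

**Origin of the techniques.** Graphs of nearly antipodal vectors are standard integrality gap examples (Kleinberg and Goemans, 1998). Our two lifts adapt Kronecker substitution and the $\mathbb Z_2$-homology cover of a graph. Representing incidences by rectangles through two digit orders is also a known device; see Pach and Tardos (2010). Extracting induced matchings by sampling and deleting overlaps follows an idea of Goel et al. (2012). Proposition 5.1 uses the fingerprint idea of the container method (Kleitman and Winston, 1982), and Proposition 5.2 is an interval-tree argument.

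**Open problems.** For unrestricted attackers, our bounds are $\Omega(\log n/\log\log n)$ (for $p<\infty$) and $O(n^{2/3})$ queries, and we do not know the true order. We also do not know the smallest dimension in which a constant gap can survive every query budget.

## A SUPPLEMENTARY MATERIAL FOR SECTIONS 2 AND 3

Let $Z_i\subset B_i$ consist of $x_i$ and the midpoints of the edges at $i$.

### A.1 Proof of Proposition 2.1

The attacker at $i$ repeats the point of $Z_i$ at which the label $y_i$ is least likely. Call this probability $q_i$. The accuracy is then $\sum_i\omega_iq_i^t$, and $q$ lies in the polytope
$$\{q\in[0,1]^n:q_i+q_j\le1\text{ for every edge }\{i,j\}\}.$$
The accuracy is convex in $q$, so it is maximized at a vertex of this polytope. Every vertex has coordinates in $\{0,\frac12,1\}$ (Nemhauser and Trotter, 1974).

Let $A$ and $A'$ be the sets where a maximizing vertex equals $1$ and $\frac12$, respectively. Its value is $\omega(A)+2^{-t}\omega(A')$. The union of $A$ with the heaviest class within $A'$ is independent, so $\mathrm{IP}(G,\omega)\ge\omega(A)+\omega(A')/K$. Subtracting gives the claim. ∎

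### A.2 Proof of Lemma 3.1

Fix $i$ and choose its points greedily. Let $E_s$ be the event that $F$ equals $y_i$ at the first $s$ points. The $s$-th point is a $z\in Z_i$ maximizing $\Pr[E_{s-1},\,F(z)\ne y_i]$. For every $z\in Z_i$ and $s\le t$,
$$\Pr[E_t,\,F(z)\ne y_i]\le\Pr[E_{s-1},\,F(z)\ne y_i]\le\Pr[E_{s-1}]-\Pr[E_s].$$
Summing over $s$ gives $\Pr[i\in S,\,F(z)\neq y_i]\le1/t$.

At the midpoint of an edge $\{i,j\}$, the value of $F$ differs from $y_i$ or from $y_j$. A union bound finishes the proof. ∎

### A.3 Proof of Lemma 3.2

Consider the atoms whose balls contain $z$. If they carry at most one label, set $J(z)=\emptyset$ and output that label, or label 1 if there is none.

Otherwise, fix one of their two labels that is carried by at most $R$ of them, and let $J(z)$ consist of those atoms. Output this label if $S$ meets $J(z)$, and the other label if not. This gives a).

In the situation of b), two labels must be present. We have $i\notin J(z)$, since otherwise the output would be $y_i$. So every atom of $J(z)$ is a neighbor of $i$, and the wrong output means that $S$ meets $J(z)$. ∎

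## B SUPPLEMENTARY MATERIAL FOR SECTION 4

### B.1 Proof of Lemma 4.1

If $v,v',v''$ were pairwise opposed, the identity $2v=(v+v')+(v+v'')-(v'+v'')$ would give $2(1-\eta)\le9\eta$. This is false for $\eta\le1/6$, so $H$ is triangle-free.

We use Lévy's lemma (Matoušek, 2002, Section 14.3). For a 1-Lipschitz function $f$ on the unit sphere of $\mathbb R^m$ and $r\in[0,1]$, each of the events $f>\operatorname{med}f+r$ and $f<\operatorname{med}f-r$ has probability at most $2e^{-mr^2/2}$. For $r=\eta/3$, this bound is less than $\beta$.

Let $A,A'\subseteq V$ have $\nu$-measure at least $\beta$, and let $\tilde A,\tilde A'$ be their preimages on the sphere. Take $f=\operatorname{dist}(\cdot,\tilde A)$. The lower tail bound gives $\operatorname{med}f\le r$. The upper tail bound then gives a point of $-\tilde A'$ with $f\le2r<\eta$. After rounding, we obtain an opposed pair in $A\times A'$.

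Consequently, for an independent set $I$ of $H$, at most one of the $K$ sets $\{v:(v,c)\in I\}$ has measure at least $\beta$. The weight of $I$ is therefore at most $1/K+\beta$. ∎

### B.2 Graphs that can be realized in bounded dimension

**Definition B.1.** A finite bipartite graph is *$p$-simple* if there are vectors $\alpha_i$ for its left vertices and $\alpha'_j$ for its right vertices with the following property.

- For $p<\infty$, the vectors lie in $\mathbb R^{18}$, and $\langle\alpha_i,\alpha'_j\rangle$ is less than $1$ on edges and greater than $1$ on non-edges.
- For $p=\infty$, the vectors lie in $\mathbb R^4$, and $\{i,j\}$ is an edge if and only if $\alpha_i\le\alpha'_j$ coordinatewise.

**Lemma B.1.** *Let the vertices of a graph $G$ be partitioned into $b$ labeled blocks. Suppose that no edge joins equal labels, and that the graph between any two blocks with different labels is $p$-simple. Then $G$ is the conflict graph of points in $\mathbb R^{9b^2}$ carrying these labels.*

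*Proof.* Give each pair of differently labeled blocks its own group of coordinates, on which all other blocks vanish. Write $A$ for the left block of the pair and $A'$ for the right one, and let $\lambda>0$ be small. It suffices to obtain one distance threshold common to all pairs, since we can then rescale.

*Case $p=\infty$.* On four coordinates, place $i\in A$ at $\frac12\mathbf 1+\lambda\alpha_i$ and $j\in A'$ at $-\frac12\mathbf 1+\lambda\alpha'_j$. Choose $\lambda$ so that all entries of all the vectors $\lambda\alpha_i,\lambda\alpha_j'$ have absolute value at most $1/4$.

On this group, $x_i-x_j=\mathbf 1+\lambda(\alpha_i-\alpha'_j)$, which has norm at most $1$ exactly when $\alpha_i\le\alpha_j'$. On every other group one of the two points vanishes, so the difference has norm at most $3/4$. The threshold $1$ works.

*Case $p<\infty$.* On 18 coordinates, place $j\in A'$ at $-\lambda\alpha'_j$. Place $i\in A$ at the vector $a_i$ obtained by applying $s\mapsto\operatorname{sgn}(s)|s|^{1/(p-1)}$ to each entry of $\alpha_i$. Add one private coordinate for each block, and use it to make $\|x_i\|_p^p$ equal to one large constant $\rho$ for all vertices.

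For $i\in A$ and $j\in A'$, the supports of $x_i$ and $x_j$ meet only in the group of $(A,A')$. Since $p>1$, as $\lambda\to0$ we have
$$
\begin{aligned}
\|x_i-x_j\|_p^p&=2\rho+\|a_i+\lambda\alpha'_j\|_p^p-\|a_i\|_p^p-\lambda^p\|\alpha'_j\|_p^p\\
&=2\rho+p\lambda\langle\alpha_i,\alpha'_j\rangle+o(\lambda).
\end{aligned}
$$
There are finitely many pairs, so the threshold $(2\rho+p\lambda)^{1/p}$ works for small $\lambda$.

In both cases we use at most $18\binom b2+b\le9b^2$ coordinates. ∎

### B.3 Simple lifts

Let $O$ be the bipartite graph between two copies of $V$ that joins opposed pairs. An *$N$-lift* of $O$ replaces each vertex by a *fiber* of $N$ vertices, and each edge by a matching of at least $N/2$ edges between the corresponding fibers. It has no other edges. Two vertices of one fiber have no common neighbor, so every 4-cycle of a lift lies above a 4-cycle of $O$.

**Lemma B.2.** *The graph $O$ has a $p$-simple $N$-lift without 4-cycles, with $N\ge K|V|$. If $p<\infty$, one can take $N\le(12Km^4)^{3m}$.*

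*Proof for $p<\infty$.* Represent $v\in V$ by the integer vector $z=Mv$, and define the Laurent polynomials
$$a_z=(1+X^m)\sum_{k=1}^mz_kX^k,\qquad b_z=\sum_{k=1}^mz_kX^{-k}.$$
The product $a_zb_{z'}$ has constant term $\langle z,z'\rangle$. Its exponents lie in $[1-m,2m-1]$, and its coefficients have absolute value at most $2mM^2$.

Let $\Lambda=12Km^2M^2$. The fiber is the set of Laurent polynomials with exponents in this range, zero constant term, and all other $3m-2$ coefficients in $[\Lambda]$. Its size $N=\Lambda^{3m-2}$ satisfies both stated bounds. Join a left vertex $(z,s)$ to a right vertex $(z',s')$ when
$$\|z+z'\|_2\le3\eta M\quad\text{and}\quad s'-s=a_zb_{z'}-\langle z,z'\rangle.\tag{2}$$
Above each edge of $O$, this is a matching that covers at least a fraction $1-3m\cdot2mM^2/\Lambda\ge1/2$ of each fiber.

*No 4-cycles.* A 4-cycle would involve left vectors $z_1\neq z_2$ and right vectors $z_1'\ne z_2'$. The alternating sum of its four equations (2) shows that $a_{z_1-z_2}b_{z_1'-z_2'}$ is constant. This product is nonzero because both factors are nonzero. But it vanishes at the roots of $1+X^m$, a contradiction.

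*Simplicity.* For $i=(z,s)$ and $j=(z',s')$, put
$$Q_{ij}=(\|z\|_2^2+2s)\cdot1+1\cdot(\|z'\|_2^2-2s')+2a_z\cdot b_{z'}.$$
Its constant term is $\|z+z'\|_2^2$, and it is constant exactly when the second condition in (2) holds. If it is not constant, then
$$W_{ij}(\xi):=Q_{ij}(\xi)^2+Q_{ij}(1/\xi)^2\longrightarrow\infty\quad\text{as }\xi\to\infty.$$
For one sufficiently large real $\xi$, the edges are therefore exactly the pairs with $W_{ij}(\xi)\le2(3\eta M)^4$.

Each evaluation of the matrix $(Q_{ij})$ has rank at most $3$, so its entrywise square has rank at most $9$. Hence $(W_{ij}(\xi))$ has rank at most $18$. Divide this matrix by a positive number that strictly separates its values on edges from those on non-edges, and factor it. This gives the vectors $\alpha_i,\alpha'_j$. ∎

*Proof for $p=\infty$.* Let $E$ be the edge set of $O$, and number the right vertices $1,\dots,k$. Take the fiber $\mathbb F_2^E\times[K|V|]$. For each edge $(u,l)\in E$, join $(u,x,c)$ to $(l,x+e_{ul},c)$, where $e_{ul}$ is the corresponding basis vector. These are perfect matchings. There is no 4-cycle, because four distinct basis vectors cannot sum to zero.

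Let $\partial:\mathbb F_2^E\to\mathbb F_2^V$ be the linear map with $\partial e_{ul}=e_u$. Let $x_l$ be the restriction of $x$ to the edges at the right vertex $l$. Assign words with positions $0,\dots,k$ as follows:
$$
\begin{aligned}
\text{left vertex }(u,x,c)&\ \mapsto\ \big((\partial x+e_u,c),\,x_1,\dots,x_k\big),\\
\text{right vertex }(l,x',c')&\ \mapsto\ \big((\partial x',c'),\,x'_1,\dots,x'_k\big).
\end{aligned}
$$
These words agree outside position $l$ exactly when $c=c'$, the vector $x+x'$ is supported on edges at $l$, and $\partial(x+x')=e_u$. The edges at $l$ have distinct left endpoints. So the last two conditions say that $(u,l)\in E$ and $x+x'=e_{ul}$. Thus agreement outside position $l$ is equivalent to adjacency.

Rank all possible words lexicographically in two ways: $r_1$ reads from the left, and $r_2$ from the right. Fix a right vertex above $l$. Agreeing with its word before position $l$ means that $r_1$ lies in an interval $[a_1,b_1]$. Agreeing after position $l$ means that $r_2$ lies in an interval $[a_2,b_2]$. We may therefore take $\alpha=(r_1,-r_1,r_2,-r_2)$ for left vertices and $\alpha'=(b_1,-a_1,b_2,-a_2)$ for right vertices. ∎

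### B.4 Proof of Lemma 4.2

**Construction.** Let $L$ be the lift from Lemma B.2. The vertices of $G$ are the tuples
$$i=(v,c,a,s)\in V\times[K]\times[R]\times[N],$$
with vector $v_i=v$, label $c$ and weight $\nu(v)/(KRN)$. Fixing $(c,a)$ defines a *block*. Fixing $(v,c)$ defines the *cloud* of a vertex of $H$, which has $RN$ elements.

For all $c<c'$ and $a,a'\in[R]$, place a copy of $L$ between the blocks $(c,a)$ and $(c',a')$. In each copy, identify each fiber with $[N]$ by a uniformly random bijection. All these bijections are independent.

For every outcome, Lemma B.1 with $b=KR$ realizes $G$ as a conflict graph in dimension $9K^2R^2$. Properties a) and d) follow from the construction.

**Proof of c).** The map $i\mapsto(v,c)$ sends edges of $G$ to edges of $H$, so $G$ is triangle-free. Hence the balls containing a point $z$ carry at most two labels. If they carry two, their atoms form a complete bipartite graph. If both sides had more than $R$ atoms, each side would contain two atoms of one block. These four atoms would form a 4-cycle in a copy of $L$, which is impossible.

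**Proof of b).** We claim that some outcome has the following property: *for every edge of $H$, any two subsets $A,A'$ of its two clouds with $|A|,|A'|\ge\beta RN$ are joined by an edge of $G$.*

Fix the edge and the subsets. Let $A_a,A'_{a'}\subseteq[N]$ be their parts in the blocks numbered $a$ and $a'$. Consider the random matching between the corresponding fibers, and put $x=|A'_{a'}|/N$.

Let $Z$ be the number of matched elements of $A_a$. Given the bijection on the side of $A_a$, their partners form a uniform $Z$-subset of $[N]$. This subset misses $A'_{a'}$ with probability at most $(1-x)^Z$.

Assign the value $1-x$ to the matched elements of the fiber and the value $1$ to the others. These $N$ values have mean at most $1-x/2$, and $(1-x)^Z$ is the product of $|A_a|$ of them drawn without replacement. Maclaurin's inequality gives
$$\mathbb E(1-x)^Z\le(1-x/2)^{|A_a|}\le\exp\!\Big(-\frac{|A_a||A'_{a'}|}{2N}\Big).$$
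The $R^2$ matchings are independent, so
$$\Pr[\text{no edge joins }A\text{ and }A']\le e^{-|A||A'|/(2N)}\le e^{-\beta^2R^2N/2}\le e^{-3RN}.$$
The graph $H$ has at most $(K|V|)^2\le N^2$ edges, and each has at most $4^{RN}$ pairs of subsets. The total failure probability is at most $N^24^{RN}e^{-3RN}\le N^2e^{-N}<1$, which proves the claim.

Fix such an outcome, and let $I$ be independent in $G$. Call a cloud *heavy* if $I$ contains at least a fraction $\beta$ of it. The heavy clouds form an independent set of $H$, so their total weight is at most $1/K+\beta$ by Lemma 4.1. The other clouds contribute at most $\beta$ to $\omega(I)$. ∎

### B.5 Proof of Lemma 4.3

Fix an atom $i$. Since $\|v_i\|_2\ge5/6$, the density of $\langle g,v_i\rangle$ is at most $1$. Hence
$$\Pr[\langle g,v_i\rangle>\beta]\ge1/2-\beta.$$
Suppose this event holds and the attacker wins. By Lemmas 3.2 b) and 4.2 a), some $j\in J(z_1)\cup\dots\cup J(z_t)$ satisfies
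$$\|v_i+v_j\|_2\le3\eta\quad\text{and}\quad\langle g,v_i+v_j\rangle>\beta.\tag{3}$$
It remains to show that such a $j$ exists with probability at most $\beta$.

**Proof of a).** Reveal $\langle g,v_i\rangle$ first. At each query $z_s$, reveal $\langle g,v_j\rangle$ for all $j\in J(z_s)$. These values determine $F(z_s)$. We thus make at most $Rt+1$ linear measurements of $g$, each chosen as a function of the earlier results.

Orthonormalize the measured vectors as they arrive. Conditionally on the past, the coordinate of $g$ along each new direction is standard normal. So the orthogonal projection $\Pi$ onto the span of all measured vectors satisfies $\mathbb E\|\Pi g\|_2^2\le Rt+1$.

Since $v_i+v_j$ lies in this span, (3) implies $3\eta\|\Pi g\|_2>\beta$. By Markov's inequality, this has probability at most $9\eta^2(Rt+1)/\beta^2=\beta$.

**Proof of b).** We may assume that the queries are fixed. There are then at most $Rt$ fixed candidates $j$. The Gaussian tail bound gives a total probability of at most $Rt\exp(-\beta^2/(18\eta^2))=\beta$. ∎

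## C SUPPLEMENTARY MATERIAL FOR SECTION 5

### C.1 Proof of Theorem 5.1 a)

Take a seeded classifier whose accuracy against local attackers exceeds $\mathrm{IP}(G,\omega)+\gamma$. The set $S$ of Lemma 3.1 is the set of survivors of a local attack, so $\mathbb E\,\omega(S)>\mathrm{IP}(G,\omega)+\gamma$.

**Large matchings.** Replace each atom $i$ by $\lceil n\omega_i\rceil$ copies, and join all copies of adjacent atoms. This graph has at most $2n$ vertices. For each value of $S$, fix a maximal matching $\mathcal M(S)$ among the copies of its atoms.

By maximality, the atoms of $S$ that have an unmatched copy are independent in $G$. All copies of the other atoms of $S$ are matched. Therefore $2|\mathcal M(S)|\ge n(\omega(S)-\mathrm{IP}(G,\omega))$, and $\mathbb E|\mathcal M(S)|\ge\gamma n/2$.

**Making them induced.** Draw $k=\lceil t/4\rceil$ independent samples $S_1,\dots,S_k$ of $S$. Delete an edge from $\mathcal M(S_a)$ if both of its underlying atoms lie in one set $S_b$ with $b\ne a$. Given $S_a$, each edge is deleted with probability at most $2(k-1)/t\le1/2$. So for some outcome, the remaining matchings $\mathcal M_1,\dots,\mathcal M_k$ have at least $k\gamma n/4$ edges in total. By the deletion rule, they are edge-disjoint and each is induced in their union.

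Cut each $\mathcal M_a$ into pieces of exactly $r=\lfloor\gamma n/8\rfloor\ge\gamma n/16$ edges, and discard the remainders. At least $k\gamma n/(4r)-k\ge k$ pieces remain, and each is induced in their union. Adding isolated vertices gives $\mathrm{RS}(2n,\gamma/32)\ge k\ge t/4$. ∎

### C.2 Proof of Theorem 5.1 b)

We use the existence of assignment testers (Dinur, 2007, Section 9), with their constant-size constraints rewritten as clauses in the usual way.

> There is an absolute constant $\rho>0$ with the following property. For every Boolean circuit there is a 3-CNF formula of polynomial size, on the circuit's input variables and some auxiliary variables, such that:
>
> 1. every accepted input extends to a satisfying assignment;
> 2. if an input differs from every accepted input in at least a fraction $c$ of its positions, then each of its extensions violates at least a fraction $\rho c$ of the clauses.

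Let $T=\mathrm{RS}(N,c)$, which we may assume to be positive. Take the bipartite double cover $D$ of a graph attaining $T$. It has $2N$ vertices, and its edges split into induced matchings $\mathcal M_1,\dots,\mathcal M_T$ with at least $2cN$ edges each.

Consider a circuit with one variable for each vertex of $D$, which accepts exactly the indicator vectors of the vertex sets of these matchings. It can be taken of size $O(NT)=O(N^3)$. Let $\psi$ be the associated formula, with $h$ clauses of three literals each.

**The distribution.** We use a variant of the usual reduction from satisfiability to independent set.

- Each variable gives two adjacent vertices, one for each of its literals. Each has weight equal to the number of occurrences of the variable in $\psi$.
- For each edge of $D$, join the positive literals of its endpoints.
- Each clause gives a 9-cycle of vertices of weight one. Every third vertex is a *corner*. The corners correspond to the three literals of the clause, and each is joined to the negation of its literal.

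The total weight is $15h$. The literal vertices induce a bipartite graph, the corners are pairwise nonadjacent with one literal neighbor each, and the other vertices have degree two. Coloring these three groups in order gives a proper 3-coloring, which we use as labels.

The graph is triangle-free. Realize it by (F2) and normalize the weights. No point lies in three balls, so the distribution is 1-thin. It has $N^{O(1)}$ atoms.

We use three facts about the 9-cycle. An independent set has at most four vertices. One with four vertices contains a corner. For each corner, there is one with four vertices that contains no other corner.

**Deterministic classifiers.** Let $I$ be independent, and set a variable to true exactly when its positive literal is in $I$. Let $h_1$ be the total number of occurrences of variables with neither literal in $I$. Let $h_2$ be the number of cycles with at most three vertices in $I$. The unnormalized weight of $I$ is at most $7h-h_1-h_2$.

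Suppose a clause has four cycle vertices in $I$, and each of its variables has a literal in $I$. Then $I$ contains a corner, so it omits the negation of that corner's literal and contains the literal itself. The clause is satisfied. Hence at most $h_1+h_2$ clauses are violated.

The true input variables form an independent set of $D$. This set omits an endpoint of every edge of every $\mathcal M_a$. The input is therefore at relative distance at least $c$ from each accepted input. It follows that $h_1+h_2\ge\rho ch$, and
$$\mathrm{IP}(G,\omega)\le(7-\rho c)/15.$$

**A seeded classifier.** Choose $a\in[T]$ uniformly, and extend the indicator of the vertex set of $\mathcal M_a$ to a satisfying assignment. Let $S$ contain all true literals. In each cycle, add four independent vertices whose only corner corresponds to a true literal.

Then $\omega(S)=7/15$, and the only edges inside $S$ are those of $\mathcal M_a$. So each edge lies inside $S$ with probability at most $1/T$. By Lemma 3.2 b) with $R=1$, atom $i$ survives $t$ fixed local queries with probability at least $\Pr[i\in S]-t/T$. Thus
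$$\mathrm{rg}^{\rm loc}_t(\mu,\epsilon)\ge\rho c/15-t/T,$$
and $\kappa=\rho/30$ works. ∎

### C.3 Proof of Proposition 5.1

Put $k=\lceil n^{1/3}\rceil$, $s=\lceil4k/\gamma\rceil$ and $\ell=\lceil2k^2/\gamma\rceil$. Given $F$, apply Lemma 3.1 with $s$ points per ball to obtain $S$. Membership of any atom in $S$ can be tested with $s$ queries.

Draw $k$ atoms independently from $\omega$, independently of $F$. Let $U$ be the set of atoms that have no neighbor among the sampled members of $S$. The attacker at $i$ tests $i$ and the sampled atoms for membership in $S$, which determines $U$. If $|\mathcal N(i)\cap U|\le\ell$, it also queries the midpoints of all edges from $i$ to $U$. It uses at most $(k+1)s+\ell\le13k^2/\gamma\le52n^{2/3}/\gamma$ queries.

Use the same sample for all attackers. Every survivor lies in $S$. The survivors $i\in U$ with $|\mathcal N(i)\cap U|\le\ell$ form an independent set, since two adjacent ones would both have queried their common midpoint. Two kinds of survivors remain.

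*Atoms of $S\setminus U$.* Lemma 3.1 and a union bound over the sample give $\mathbb E\,\omega(S\setminus U)\le2k/s\le\gamma/2$.

*Atoms of $S$ with more than $\ell$ neighbors in $U$.* Put $\pi_j=\omega(\mathcal N(j)\cap S)$. Given $S$, atom $j$ lies in $U$ with probability $(1-\pi_j)^k$. Hence
$$
\mathbb E\sum_{i\in S}\omega_i|\mathcal N(i)\cap U|=\sum_{j\in[n]}\mathbb E\big[\pi_j(1-\pi_j)^k\big]\le\frac nk.
$$
These atoms therefore have expected weight at most $n/(k\ell)\le\gamma/2$.

The expected weight of all survivors is at most $\mathrm{IP}(G,\omega)+\gamma$. ∎

### C.4 Proof of Proposition 5.2

Project the cubes $B_i$ onto one coordinate, and number the distinct left endpoints $1,2,\dots$ in increasing order. Each projected interval contains a nonempty range of these numbered points. For each $h\in\{0,\dots,\lfloor\log_2n\rfloor\}$, let the interval *mark* the first and the last multiple of $2^h$ in its range, when they exist. It marks at most $2\log_2n+2$ points.

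Suppose two of the intervals intersect. Since they have equal length, their ranges meet in a nonempty set that is a prefix of one range and a suffix of the other. Let $2^h$ be the largest power of two dividing an element of this set. That element is unique, since one of any two consecutive multiples of $2^h$ is divisible by $2^{h+1}$. It is thus the first multiple of $2^h$ in one range and the last in the other, and both intervals mark it.

The attacker at $i$ queries the product of its $d$ sets of marks. This product lies in $B_i$ and has at most $(2\log_2n+2)^d$ points. The attackers at any two conflicting atoms share a query, so at most one of the two atoms survives. For every seed, the survivors therefore form an independent set. ∎
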